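# A Short Proof of the Gaussian Approximation for Two-Sample U Statistics in Ultra-high Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chakraborty, Karmakar and Koul base their test for the equality of two covariance matrices on a central limit theorem over hyper-rectangles for two-sample U statistics. This paper gives a short, self-contained proof of that theorem, with the same rate and fewer assumptions. The method is Lindeberg's replacement with one change: the two vectors being exchanged are shifted by a small constant in opposite directions. For the logistic test function the shift absorbs the whole Taylor error, so each replacement is an inequality with no error term. No interpolation, recursion, truncation or maximal inequality is needed. The same lemma also yields the bootstrap approximation and the asymptotic level of the test.

*Keywords:* High dimensional U statistics, Lindeberg method, Multiplier bootstrap.
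*2020 MSC:* Primary 60F05, Secondary 62H15.

## 1. Introduction

Comparing two large covariance matrices entry by entry leads to the maximum of many two-sample U statistics. Chakraborty, Karmakar and Koul [1] calibrate this maximum by a jackknife multiplier bootstrap. Their main result, Theorem 3.1 of [1], is a Gaussian approximation whose error is of order $(B^2\log^7(Nd)/N)^{1/6}$. Here $d$ is the number of statistics, $N$ is the smaller sample size and $B$ bounds the moments of the kernel.

The proof in [1] follows the one-sample proof of Chen [2]. For the linear part it uses the method of Chernozhukov, Chetverikov and Kato [3], [5], in the two-sample form of Xue and Yao [19]. That method combines a Slepian–Stein interpolation, truncated moments of maxima and a recursive inequality for the unknown distance. The degenerate part is bounded by Chen's maximal inequality.

Other treatments of the linear part are known. Koike [13] combines the randomized Lindeberg method of Deng and Zhang [8] with Stein kernels. The shortest route we know is Lemma A.1 of Chernozhukov, Chetverikov, Kato and Koike [6], a version of which is reproved in [7]. It uses interpolation, exchangeable pairs and a fourth order expansion. Its application then requires maximal inequalities for a random covariance matrix and for the large increments. Imai and Koike [12] extend that approach to U statistics. For sums of independent vectors, much longer arguments give better rates; see Gao and Zhang [9], Lopes and Masini [15], Chernozhukov et al. [7] and He and Cheng [10].

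In this paper the linear part is handled by one third order Taylor expansion in one real variable (Lemma 6.1). The degenerate part is handled by a scalar martingale inequality and a union bound. Only moments of single coordinates are estimated, and Gaussian anti-concentration enters only in the last step. We prove every lemma we use, including the two classical ones.

Several ingredients are borrowed. The replacement scheme is due to Lindeberg [14]. The logistic test function goes back to McFadden [16] and is used for this problem in [7], [9] and [10]. The closest idea is in He and Cheng [10], who obtain one-sided comparisons by letting a term of fixed sign absorb part of a Taylor error. Their term comes from an implicitly defined entropy correction along an interpolation path. Our observation, which we have not seen elsewhere, is that a constant shift in the plain Lindeberg scheme absorbs all of the error and gives exactly the rate of [1].

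Section 2 fixes notation. The approximation theorems are stated in Section 3 and applied to the test in Section 4. Section 5 comments on the method. The lemmas are proved in Section 6 and the theorems in the Appendix.

## 2. Notation

Inequalities between vectors are coordinatewise. For a vector $x$ and a real number $r$, the vector $x+r$ is obtained by adding $r$ to each coordinate. The largest absolute entry of a vector or matrix is $\|\cdot\|_\infty$. For a real random variable $Z$, put $\|Z\|_q:=(\mathbb E|Z|^q)^{1/q}$. The bound $\|Z\|_{\psi_1}\le B$ means $\mathbb Ee^{|Z|/B}\le2$. The class of closed, possibly unbounded, hyper-rectangles in $\mathbb R^d$ is $\mathcal A^{Re}$.

The letter $C$ denotes a positive constant that may change from line to line. It depends at most on the numbers $\underline b$ and $\delta_2$ in assumption (a) below.

## 3. Gaussian approximation for U statistics

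Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be two independent i.i.d. samples in $\mathbb R^p$, with $N:=m\wedge n\ge2$. Let $\tilde h:\mathbb R^p\times\mathbb R^p\to\mathbb R^d$ be a symmetric kernel, integrable under both laws. The matrix-valued kernels of [1] are included by listing their entries as a vector. Define

$$
h^X:=\tilde h-\mathbb E\tilde h(X_1,X_2),\qquad g(x):=\mathbb Eh^X(x,X_2),\qquad \Gamma^X:=\operatorname{Cov}g(X_1),
$$

$$
U_m^X:=\frac1{m(m-1)}\sum_{i\ne j}\tilde h(X_i,X_j),\qquad W_m^X:=\frac{\sqrt m}2\big(U_m^X-\mathbb EU_m^X\big).
$$

Define $h^Y,\ell,\Gamma^Y,U_n^Y,W_n^Y$ in the same way from the second sample. For a real number $\delta_{m,n}$, let

$$
W:=W_m^X+\delta_{m,n}W_n^Y,\qquad \Gamma:=\Gamma^X+\delta_{m,n}^2\Gamma^Y,\qquad G\sim\mathcal N_d(0,\Gamma),
$$

$$
\rho^{**}_{m,n}:=\sup_{A\in\mathcal A^{Re}}|\mathbb P(W\in A)-\mathbb P(G\in A)|.
$$

We use the first three assumptions of [1]. In (b) and (c), $Z$ ranges over all coordinates of $h^X(X_1,X_2)$ and $h^Y(Y_1,Y_2)$.

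**(a)** $\delta_1<|\delta_{m,n}|<\delta_2$ and $\min_a\Gamma_{aa}\ge\underline b$, for positive constants $\delta_1,\delta_2,\underline b$.

**(b)** $\mathbb E|Z|^{2+l}\le B_{m,n}^l$ for $l=1,2$.

**(c)** $\|Z\|_{\psi_1}\le B_{m,n}$.

**Theorem 3.1.** *If* (a)–(c) *hold, then*

$$
\rho^{**}_{m,n}\le C\Big(\frac{B_{m,n}^2\log^7(Nd)}N\Big)^{1/6}.\tag{3.1}
$$

**Remark 1.** The bound in [1, Theorem 3.1] is the sum of the right side of (3.1) at $N=m$ and at $N=n$, so (3.1) implies it. The sample sizes need not be comparable. Our proof does not use the growth condition (d) of [1], the lower bound $\delta_1$, or the case $l=2$ of (b). Dependence of $C$ on the constants in (a) is unavoidable, since scaling the kernel down reduces $B_{m,n}$ without changing $\rho^{**}_{m,n}$.

For the bootstrap, let $e_1,\dots,e_{m+n}$ be i.i.d. $\mathcal N(0,1)$, independent of the data. Put

$$
W_m^{eX}:=\frac1{\sqrt m}\sum_{i=1}^m\Big[\frac1{m-1}\sum_{j\ne i}\tilde h(X_i,X_j)-U_m^X\Big]e_i ,
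$$

and define $W_n^{eY}$ likewise, using $e_{m+1},\dots,e_{m+n}$. With $\mathbb P_e$ denoting probability given the data, let

$$
W^e:=W_m^{eX}+\delta_{m,n}W_n^{eY},\qquad \rho^{JK}_{m,n}:=\sup_{A\in\mathcal A^{Re}}|\mathbb P_e(W^e\in A)-\mathbb P(G\in A)|.
$$

**Theorem 3.2.** *If* (a)–(c) *hold and $0<\gamma<e^{-1}$, then with probability at least $1-\gamma$,*

$$
\rho^{JK}_{m,n}\le C\Big(\frac{B_{m,n}^2\log^5(md)\log^2(1/\gamma)}m\Big)^{1/4}+C\Big(\frac{B_{m,n}^2\log^5(nd)\log^2(1/\gamma)}n\Big)^{1/4}.
$$

**Remark 2.** This contains [1, Theorem 3.2], which has probability $1-56\gamma$ and an extra growth condition.

## 4. Test procedure

Let the two populations have covariance matrices $\Sigma_1$ and $\Sigma_2$. Take $\delta_{m,n}=-\sqrt{m/n}$ and

$$
\tilde h(x_1,x_2)=\tfrac12\operatorname{vec}\big((x_1-x_2)(x_1-x_2)^T\big),
$$

where vec lists the $d=p(p+1)/2$ entries on and above the diagonal. With $T_{m,n}:=\sqrt m\,(U_m^X-U_n^Y)/2$, we have $W=T_{m,n}-\sqrt m\operatorname{vec}(\Sigma_1-\Sigma_2)/2$.

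For $0<\alpha<1$, the test of $H_0:\Sigma_1=\Sigma_2$ in [1] compares $\|T_{m,n}\|_\infty$ with

$$
c_B(\alpha):=\inf\{t:\mathbb P_e(\|W^e\|_\infty\le t)\ge1-\alpha\}.
$$

The next statement comprises Theorem 4.1 and Corollary 4.1 of [1]. The dimension and the two laws may depend on $(m,n)$.

**Theorem 4.1.** *Suppose that $m/n$ stays bounded away from $0$ and $\infty$, that $\min_a\Gamma_{aa}\ge\underline b>0$, and that* (b) *and* (c) *hold for either the centered or the uncentered kernels. If $B_{m,n}^2\log^7(Nd)/N\to0$ as $N\to\infty$, then*

$$
\sup_{t\ge0}\big|\mathbb P(\|W\|_\infty\le t)-\mathbb P_e(\|W^e\|_\infty\le t)\big|\to0\quad\text{almost surely.}
$$

*Under $H_0$, moreover, $\mathbb P(\|T_{m,n}\|_\infty\ge c_B(\alpha))\to\alpha$.*

## 5. Discussion

The usual Lindeberg argument adds up the Taylor errors as errors in probability, which gives the exponent $1/8$. The exponent $1/6$ is reached in [5] by showing that the errors occur only near the boundary of the rectangle. This requires a boundary estimate for a non-Gaussian sum, and hence the recursion.

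Here the Taylor errors move the boundary instead. The expected error of a replacement and the effect of a shift carry the same weight at every point, so the probability of being near the boundary is not needed during the replacements. With smoothing parameter $\beta$, the boundary moves by a distance of order

$$
\frac{\log(Nd)}\beta+\frac{\beta^2B}{\sqrt N}.
$$

Minimizing over $\beta$ and multiplying by the Gaussian anti-concentration factor $\sqrt{\log(2d)}$ gives (3.1). We do not claim that this rate is optimal, and we do not revisit the power analysis of [1].

## 6. Auxiliary lemmas

The first lemma carries the argument. For a random vector $\xi$, let

$$
\kappa(\xi):=\max_a\mathbb E\big[|\xi_a|^3e^{6|\xi_a|}\big].
$$

**Lemma 6.1.** *Let $\xi_1,\dots,\xi_k,\zeta_1,\dots,\zeta_k$ be independent centered random vectors in $\mathbb R^D$ such that*

$$
\varepsilon_i:=\|\operatorname{Cov}\xi_i-\operatorname{Cov}\zeta_i\|_\infty+6\kappa(\xi_i)+6\kappa(\zeta_i)\le\tfrac1{10},\qquad 1\le i\le k.
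$$

*Put $\varepsilon:=\sum_i\varepsilon_i$. Then, for all $y\in\mathbb R^D$ and $\lambda>0$,*

$$
\mathbb P\Big(\sum_i\xi_i\le y\Big)\le\mathbb P\Big(\sum_i\zeta_i\le y+2\lambda+2\varepsilon\Big)+(D+1)e^{-\lambda}.
$$

*By symmetry, the two sums may be interchanged.*

**Proof.** Let $\Psi(x):=(1+\sum_{a=1}^De^{x_a})^{-1}$. We first show that

$$
\mathbb E\Psi(x+\xi_i+\varepsilon_i)\le\mathbb E\Psi(x+\zeta_i-\varepsilon_i)\qquad\text{for every }x\in\mathbb R^D.\tag{6.1}
$$

Fix $x$. The numbers $\pi_0:=\Psi(x)$ and $\pi_a:=e^{x_a}\Psi(x)$, $1\le a\le D$, sum to one. For $v\in\mathbb R^D$, set $v_0:=0$ and write $\langle\phi(v)\rangle:=\sum_{a=0}^D\pi_a\phi(v_a)$. Then

$$
\Psi(x+tv)=\Psi(x)/M(t),\qquad M(t):=\langle e^{tv}\rangle .
$$

The ratios $\mu_j:=M^{(j)}/M$ are the moments of $v$ under the probability weights $\pi_ae^{tv_a}/M$. Hence each of $|\mu_3|$, $|\mu_1\mu_2|$ and $|\mu_1|^3$ is at most $\langle|v|^3e^{tv}\rangle/M$. For $0\le t\le1$ and $\omega(z):=|z|^3e^{3|z|}$, it follows that

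$$
\Big|\Big(\frac1M\Big)'''\Big|=\frac{|\mu_3-6\mu_1\mu_2+6\mu_1^3|}M\le\frac{13\langle|v|^3e^{tv}\rangle}{M^2}\le13\langle|v|^3e^{|v|}\rangle\langle e^{2|v|}\rangle\le13\langle\omega(v)\rangle .
$$

The second inequality uses Jensen's inequality, $M^{-2}\le\langle e^{-2tv}\rangle$. The third holds because two increasing functions of $|v|$ have nonnegative covariance. By Taylor's formula,

$$
\Big|\frac{\Psi(x+v)}{\Psi(x)}-\Big(1-\langle v\rangle+\langle v\rangle^2-\tfrac12\langle v^2\rangle\Big)\Big|\le\tfrac{13}6\langle\omega(v)\rangle .\tag{6.2}
$$

Apply (6.2) to $v=\xi_i+\varepsilon_i$ and to $v=\zeta_i-\varepsilon_i$, take expectations and subtract. Write $s:=1-\pi_0$ and $\Delta_i:=\|\operatorname{Cov}\xi_i-\operatorname{Cov}\zeta_i\|_\infty$.

- The linear terms contribute $-2s\varepsilon_i$.
- Either shift adds $\varepsilon_i^2$ to every entry of the second moment matrix. So the quadratic terms contribute at most $(s^2+s/2)\Delta_i\le\frac32s\Delta_i$.
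- Convexity and $\varepsilon_i\le1/10$ give $\omega(z\pm\varepsilon_i)\le\frac12\omega(2z)+\frac12\omega(2\varepsilon_i)\le4|z|^3e^{6|z|}+\varepsilon_i/10$. So the two remainders contribute at most $s\{9\kappa(\xi_i)+9\kappa(\zeta_i)+\varepsilon_i/2\}$.

By the definition of $\varepsilon_i$, these three bounds sum to zero. This proves (6.1).

Now replace the summands one at a time, applying (6.1) conditionally on the others. With $S:=\sum_i\xi_i$ and $S':=\sum_i\zeta_i$, we get $\mathbb E\Psi(x+S+\varepsilon)\le\mathbb E\Psi(x+S'-\varepsilon)$ for every $x$. Taking $x=-y-\lambda-\varepsilon$ gives

$$
\mathbb E\Psi(S-y-\lambda)\le\mathbb E\Psi(S'-y-\lambda-2\varepsilon).
$$

The left integrand is at least $1-De^{-\lambda}$ when $S\le y$. The right integrand is at most $e^{-\lambda}$ unless $S'\le y+2\lambda+2\varepsilon$. Since $0\le\Psi\le1$, the lemma follows. ∎

**Lemma 6.2.** *Let $l\in\{1,2\}$, $\mathbb E|Z|^{2+l}\le B^l$, $\|Z\|_{\psi_1}\le B$ and $\lambda\ge1\vee\log(B^2)$. Then*

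$$
\mathbb E\big[|Z|^{2+l}e^{|Z|/(2B\lambda)}\big]\le768\,e\,B^l .
$$

**Proof.** Since $t^{2+l}\le384e^{t/2}$ for $t\ge0$, we have $\mathbb E[|Z|^{2+l}e^{|Z|/(2B)}]\le768B^{2+l}$. By Hölder's inequality, the expectation in the lemma is at most $(B^l)^{1-1/\lambda}(768B^{2+l})^{1/\lambda}=B^l(768B^2)^{1/\lambda}$. ∎

The remaining two lemmas are classical, and their proofs are not new. The first is due to Rio [18].

**Lemma 6.3.** *If $q\ge2$ and $Z_1,\dots,Z_k$ are martingale differences in $L^q$, then $\|\sum_iZ_i\|_q^2\le(q-1)\sum_i\|Z_i\|_q^2$.*

**Proof.** It suffices to show that $\|S+Z\|_q^2\le\|S\|_q^2+(q-1)\|Z\|_q^2$ when $\mathbb E(Z|S)=0$ and $\|S\|_q>0$. Let $A(t):=\mathbb E|S+tZ|^q$. Then $A(t)\ge A(0)>0$ and $A'(0)=0$. Since $2/q\le1$, Hölder's inequality gives

$$
(A^{2/q})''\le\tfrac2qA^{2/q-1}A''=2(q-1)A^{2/q-1}\,\mathbb E\big[|S+tZ|^{q-2}Z^2\big]\le2(q-1)\|Z\|_q^2 .
$$

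Integrate twice, from $0$ to $1$. ∎

The second is Nazarov's inequality; see [17] and [5, Lemma A.1]. We use a conditioning argument of the kind found in [4] and [8].

**Lemma 6.4.** *Let $G$ be a centered Gaussian vector in $\mathbb R^D$ whose coordinates have variances at least $\underline b>0$. For $y\in\mathbb R^D$ and $r>0$,*

$$
\mathbb P(G\le y+r)-\mathbb P(G\le y)\le r\,\underline b^{-1/2}\big(\sqrt{2\log D}+2\big).
$$

**Proof.** By rescaling the coordinates, we may assume that all variances and $\underline b$ equal one. Among coordinates that are almost surely equal, keep only one with the smallest threshold. The correlations then satisfy $c_{ab}<1$ for $a\ne b$. The variable

$$
\Theta_a:=\max_{b\ne a}\frac{G_b-c_{ab}G_a-y_b+y_a}{1-c_{ab}}\qquad(\max\emptyset:=-\infty)
$$

is independent of $G_a$. The index $a$ maximizes $G_b-y_b$ exactly when $G_a\ge\Theta_a$, and it is the only maximizer when $G_a>\Theta_a$. With $\varphi$ the standard normal density, the difference in the lemma is therefore at most

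$$
\int_0^r\sum_a\varphi(y_a+t)\,\mathbb P(\Theta_a\le y_a+t)\,dt .
$$

Let $\tau:=\sqrt{2\log D}$. For $z\le\tau$, the Mills ratio bound gives $\varphi(z)\le(\tau+1)\mathbb P(G_a>z)$. For $z>\tau$, we have $\varphi(z)\le1/D$. Also, $\mathbb P(G_a>z)\mathbb P(\Theta_a\le z)\le\mathbb P(G_a>\Theta_a)$, and the events $\{G_a>\Theta_a\}$ are disjoint. So the integrand is at most $\tau+2$. ∎

## 7. Appendix

We begin with two reductions, used in the proofs of Theorems 3.1 and 3.2.

First, multiply $h^Y$ by $\delta_{m,n}$, so that the two samples enter with weight one. Conditions (b) and (c) then hold with $B:=(1\vee\delta_2)^3(1\vee B_{m,n})\ge1$. By Jensen's inequality they also hold for the coordinates of $g(X_1)$ and $\ell(Y_1)$. Since (a) and (b) imply $\underline b\le(1+\delta_2^2)B_{m,n}^{2/3}$, we have $B\le CB_{m,n}$.

Second, replace each centered kernel $h$ by $(h,-h)$ and put $D:=2d$. A bounded rectangle becomes an orthant $\{x\le y\}$ with $y\in\mathbb R^D$, and unbounded rectangles are increasing limits of bounded ones. It is thus enough to compare probabilities of such orthants.

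**Proof of Theorem 3.1.** Set

$$
\lambda:=4\log(ND),\qquad r:=\big(B\lambda^2/\sqrt N\big)^{1/3},\qquad\beta:=\lambda/r .
$$

We must show that $\rho^{**}_{m,n}\le Cr\sqrt\lambda$. We may assume that $r$ is below a small absolute constant, since otherwise the claim is trivial. Then

$$
B^2\le N\le e^\lambda,\qquad\lambda/N\le r^6,\qquad(D+1)e^{-\lambda}\le1/N\le r .
$$

Let $f(x,x'):=h^X(x,x')-g(x)-g(x')$. The Hoeffding decomposition reads $W=L+R$, where $R=R^X+R^Y$,

$$
L:=\frac1{\sqrt m}\sum_{i=1}^mg(X_i)+\frac1{\sqrt n}\sum_{j=1}^n\ell(Y_j),\qquad R^X:=\frac1{\sqrt m(m-1)}\sum_{i=2}^m\sum_{j<i}f(X_i,X_j),
$$

and $R^Y$ is defined likewise.

*Step 1: the linear part.* Take $\xi_i:=\beta g(X_i)/\sqrt m$ for $i\le m$ and $\xi_{m+j}:=\beta\ell(Y_j)/\sqrt n$ for $j\le n$. Let the $\zeta_i$ be independent centered Gaussian vectors with the same covariances, independent of the data. Then $\sum_i\xi_i=\beta L$, and $\sum_i\zeta_i$ has the law of $\beta G$.

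We have $6\beta/\sqrt N=6r^2/(B\lambda)\le1/(2B\lambda)$ and $B\beta^3=\lambda\sqrt N$. Lemma 6.2 with $l=1$ therefore gives

$$
\kappa(\xi_i)\le CB\beta^3m^{-3/2}\le C\lambda/m\quad(i\le m),\qquad\kappa(\xi_i)\le C\lambda/n\quad(i>m).
$$

The standard deviation $\sigma$ of any coordinate of $\zeta_i$ satisfies $\sigma^3\le\kappa(\xi_i)\le1$. Scaling a standard normal variable then shows that $\kappa(\zeta_i)\le C\kappa(\xi_i)$. Hence $\varepsilon_i\le Cr^6\le1/10$ and $\varepsilon\le C\lambda$. Lemma 6.1, used in both directions, yields

$$
\mathbb P(G\le y-Cr)-r\le\mathbb P(L\le y)\le\mathbb P(G\le y+Cr)+r,\qquad y\in\mathbb R^D.\tag{7.1}
$$

*Step 2: the degenerate part.* From (c) and $t^\lambda\le(\lambda/e)^\lambda e^t$ we get $\|h_a^X(X_1,X_2)\|_\lambda\le\lambda B$. Hence $\|f_a(X_1,X_2)\|_\lambda\le3\lambda B$.

The kernel $f$ has mean zero in each argument. For fixed $i$, the terms $f_a(X_i,X_j)$, $j<i$, are thus martingale differences for the $\sigma$-fields $\sigma(X_i,X_1,\dots,X_j)$. Their sums over $j<i$ are martingale differences for $\sigma(X_1,\dots,X_i)$. Two applications of Lemma 6.3 give

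$$
\|R_a^X\|_\lambda\le\frac{\lambda\binom m2^{1/2}\,3\lambda B}{\sqrt m(m-1)}\le\frac{3\lambda^2B}{\sqrt m}\le3r^3 .
$$

The bound $3r^3$ holds for $R_a^Y$ as well. By Markov's inequality,

$$
\mathbb P(\|R\|_\infty>r)\le D(6r^2)^\lambda\le De^{-\lambda}\le r.\tag{7.2}
$$

*Step 3: conclusion.* By (7.1) and (7.2),

$$
\mathbb P(G\le y-Cr)-2r\le\mathbb P(W\le y)\le\mathbb P(G\le y+Cr)+2r .
$$

By Lemma 6.4, both outer expressions are within $Cr\sqrt\lambda$ of $\mathbb P(G\le y)$. ∎

**Proof of Theorem 3.2.** Let $u:=\log(1/\gamma)>1$. For $k\in\{m,n\}$, put

$$
\lambda_k:=4\log(kD),\qquad\eta_k:=(B^2\lambda_k^5u^2/k)^{1/4}.
$$

We may assume $\eta_m,\eta_n\le1/2$, since otherwise the claim is trivial. In particular, $N\ge4$ and $B^2\le N$.

*Step 1: the bootstrap covariance.* In this step $\lambda=\lambda_m$. Let $\tilde\Gamma^X$ be the covariance of $W_m^{eX}$ given the data. We show that, with probability at least $1-\gamma/2$,

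$$
\|\tilde\Gamma^X-\Gamma^X\|_\infty\le CBu\sqrt{\lambda/m}.\tag{7.3}
$$

Write $h_{ij}:=h^X(X_i,X_j)$, $\bar h_i:=(m-1)^{-1}\sum_{j\ne i}h_{ij}$ and $\bar h:=m^{-1}\sum_i\bar h_i$. Then $\tilde\Gamma^X=m^{-1}\sum_i\bar h_i\bar h_i^T-\bar h\bar h^T$. Fix coordinates $a,b$. Let $A_2,A_3,A_4$ be the averages, over distinct indices, of $h_{ij,a}h_{ij,b}$, $h_{ij,a}h_{ik,b}$ and $h_{ij,a}h_{kl,b}$, respectively. Counting terms gives

$$
\tilde\Gamma^X_{ab}=\frac{A_2+(m-2)A_3}{m-1}-\frac{2A_2+4(m-2)A_3+(m-2)(m-3)A_4}{m(m-1)}.
$$

Both fractions are convex combinations. Moreover, $\mathbb EA_3=\Gamma^X_{ab}$, $\mathbb EA_4=0$ and $|\mathbb EA_2|,|\mathbb EA_3|\le B$. Therefore

$$
|\tilde\Gamma^X_{ab}-\Gamma^X_{ab}|\le2\max_s|A_s-\mathbb EA_s|+CB/m.\tag{7.4}
$$

Each $A_s$ is a U statistic whose kernel is a product $V=ZZ'$ of two variables satisfying (b) and (c). Let $H:=|Z|\vee|Z'|$ and $\bar V:=V\,\mathbf 1\{H\le B\lambda u\}$, and let $\bar A_s$ be the U statistic with kernel $\bar V$. By (c), outside an event of probability at most $m^2De^{-\lambda u}$, we have $A_s=\bar A_s$ for all $a,b,s$. By the Cauchy–Schwarz inequality,

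$$
|\mathbb EV-\mathbb E\bar V|\le2Be^{-\lambda u/2}\le B/m .
$$

Put $\theta:=B^{-1}\sqrt{\lambda/m}$. Then $\theta|\bar V|\le\eta_m^2H/(B\lambda)\le H/(2B\lambda)$ and $\bar V^2\le H^4$. Lemma 6.2 with $l=2$, applied to $Z$ and $Z'$, gives $\mathbb E[\bar V^2e^{\theta|\bar V|}]\le CB^2$. Since $e^z\le1+z+z^2e^{|z|}$,

$$
\mathbb Ee^{\pm\theta(\bar V-\mathbb E\bar V)}\le e^{C\lambda/m}.
$$

Following Hoeffding [11], write $\bar A_s$ as an average, over permutations of the sample, of means of $\nu:=\lfloor m/4\rfloor$ independent copies of $\bar V$. Jensen's inequality gives $\mathbb Ee^{\pm\nu\theta(\bar A_s-\mathbb E\bar V)}\le e^{C\lambda}$. Hence, except with probability at most $2e^{-\lambda u}$,

$$
|\bar A_s-\mathbb E\bar V|\le\frac{C\lambda+\lambda u}{\nu\theta}\le CBu\sqrt{\lambda/m}.
$$

Over all $a,b,s$, the total exceptional probability is at most

$$
(m^2D+6D^2)e^{-\lambda u}\le e^{\lambda/2-\lambda u}\le\gamma^2\le\gamma/2 .
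$$

Together with (7.4), this proves (7.3).

*Step 2: comparison of the two Gaussian laws.* Now let $\lambda=\lambda_N$. Apply (7.3) to both samples and note that $\log(kD)/k$ decreases for $k\ge2$. With probability at least $1-\gamma$, the conditional covariance $\tilde\Gamma$ of $W^e$ satisfies

$$
\|\tilde\Gamma-\Gamma\|_\infty\le\Delta:=CBu\sqrt{\lambda/N}.
$$

Fix such data and put $\beta:=\sqrt{\lambda/\Delta}$. Use Lemma 6.1 with $k$ pairs $\xi_i\sim\mathcal N_D(0,\beta^2\tilde\Gamma/k)$ and $\zeta_i\sim\mathcal N_D(0,\beta^2\Gamma/k)$. As $k\to\infty$, we have $\varepsilon_i\le\lambda/k+O(k^{-3/2})$. For large $k$, therefore, $\varepsilon_i\le1/10$ and $\varepsilon\le2\lambda$, so that

$$
\mathbb P\big(G\le y-6\sqrt{\lambda\Delta}\big)-\frac1N\le\mathbb P_e(W^e\le y)\le\mathbb P\big(G\le y+6\sqrt{\lambda\Delta}\big)+\frac1N .
$$

Lemma 6.4 gives $\rho^{JK}_{m,n}\le C\lambda\sqrt\Delta+1/N\le C\eta_N$. ∎

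**Proof of Theorem 4.1.** If (b) and (c) hold for the uncentered kernels, they hold for the centered ones with $8B_{m,n}$. So Theorem 3.1 gives $\rho^{**}_{m,n}\to0$. Theorem 3.2 with $\gamma=N^{-3}$ gives positive deterministic numbers $\eta=\eta_{m,n}\to0$ with $\mathbb P(\rho^{JK}_{m,n}>\eta)\le N^{-3}$. Only $O(N)$ admissible pairs $(m,n)$ have $m\wedge n=N$. By the Borel–Cantelli lemma, $\rho^{JK}_{m,n}\to0$ almost surely. The first assertion follows because the supremum in it is at most $\rho^{**}_{m,n}+\rho^{JK}_{m,n}$.

Under $H_0$ we have $W=T_{m,n}$. The law of $\|G\|_\infty$ has no atoms, so for large $N$ there are $t_\pm$ with $\mathbb P(\|G\|_\infty\le t_\pm)=1-\alpha\pm2\eta$. On the event $\{\rho^{JK}_{m,n}\le\eta\}$ we have $t_-<c_B(\alpha)\le t_+$. Consequently,

$$
\big|\mathbb P(\|T_{m,n}\|_\infty\ge c_B(\alpha))-\alpha\big|\le2\eta+\rho^{**}_{m,n}+N^{-3}\to0 .\qquad∎
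$$
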